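\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Rv}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{A Short Convergence Proof for Projected Subgradient Methods
with Upper-$\mathcal{C}^2$ Objectives}
\author{Claude}
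\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanzow, Kr\"uger, and Lehmann proved that a nonmonotone projected subgradient
method, applied to an upper-$\mathcal{C}^2$ function on a closed set,
accumulates only at proximal critical points. We give a shorter,
self-contained proof. The linesearch test and the definition of the projection
together say that the current iterate satisfies the proximal normal inequality
up to an error, and this error tends to zero. The argument does not show that
consecutive iterates approach each other, which is the central step of the
existing proofs. It needs neither an upper bound on the stepsizes nor a lower
bound on the objective. The convergence theorem for the auto-conditioned method
follows as a corollary, because a tail of that method is a run of the
linesearch method.
\end{abstract}

\noindent\textbf{Keywords.} projected subgradient method, upper-$\mathcal{C}^2$
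function, nonmonotone linesearch, auto-conditioned stepsize, proximal normal

\section{Introduction}

This note is concerned with the constrained problem
\begin{equation}\label{eq:problem}
  \min_{x\in D}\varphi(x).
\end{equation}
Throughout, $\X$ is a Euclidean space, $D\subseteq\X$ is nonempty and closed,
and $\varphi:\X\to\R$ is upper-$\mathcal{C}^2$, that is, locally the minimum of
a compact family of $C^2$ functions. No convexity is assumed. The projected
subgradient method for \eqref{eq:problem} takes the steps
\[
  x^{k+1}\in\Pi_D(x^k-\tau_k w^k),\qquad w^k\in\partial\varphi(x^k).
\]
Kanzow, Kr\"uger, and Lehmann \cite{KKL} determine $\tau_k$ by backtracking
with the mean-type nonmonotone rule of Zhang and Hager \cite{ZH}. Their main
result \cite[Theorem~3.5]{KKL} says that every accumulation point $x^*$ of the
iterates satisfies $0\in\partial\varphi(x^*)+N^P_D(x^*)$, where $N_D^P$ is the
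proximal normal cone, and that the function values and the reference values
converge to $\varphi(x^*)$. In \cite[Theorem~4.6]{KKL}, they obtain the
corresponding result for the auto-conditioned stepsize of \cite{LLX,YIauto}.

For objectives with a locally Lipschitz gradient, the first theorem is due to
Olikier and Waldspurger \cite{OW}. Related results for proximal gradient
methods appear in \cite{TSP,Pauwels} for constant stepsizes and in
\cite{DeMarchi,YIdist,KY} for linesearches, while unconstrained
upper-$\mathcal{C}^2$ problems are treated in \cite{ACPT}. The proofs for
nonconvex $D$ that we know of rest on a fixed-point argument. One derives
$x^{k+1}-x^k\to0$ from a sufficient decrease estimate, at least along a
subsequence, and then takes the limit in a relation between $x^k$ and
$x^{k+1}$.

We eliminate $x^{k+1}$ before taking the limit. The linesearch test bounds the
number $\ip{w^k}{x^{k+1}-x^k}$ from below by a null sequence. The definition of
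the projection bounds the same number from above by
\[
  \ip{w^k}{z-x^k}+\frac{1}{2\tau_k}\|z-x^k\|^2\qquad\text{for every }z\in D.
\]
Since the stepsizes stay away from zero near $x^*$, comparing the two bounds
gives the proximal normal inequality at $x^*$. Three parts of the analysis in
\cite{KKL} are absent from our proof.
\begin{enumerate}
\item[(i)] There is no fixed-point argument. We do not sum the squared step
  lengths, prove $x^{k+1}-x^k\to0$, extract a convergent sequence of stepsizes,
  or take a limit of projections. Under our weaker hypotheses,
  $x^{k+1}-x^k\to0$ can in fact fail along every subsequence, see
  Example~\ref{ex:jump}.
\item[(ii)] There is no covering argument for a descent constant on compact
  sets \cite[Lemma~2.3]{KKL}. Only small trial steps have to be examined, and
  these stay in a single ball.
\item[(iii)] There is no separate convergence analysis of the auto-conditioned
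  method, which in \cite[Section~4]{KKL} and \cite{YIauto} divides the
  iterations into successful and unsuccessful ones. We deduce the second
  theorem from the statement of the first.
\end{enumerate}

The individual ingredients are known, and we credit them where they occur.
Driving the predicted decrease to zero by an Armijo test is classical for convex
constraints and convex regularizers \cite{CM,TY}. The minimum over $z\in D$ of
the upper bound above is, for smooth $\varphi$ and up to the term
$\varphi(x^k)$, the forward-backward envelope studied in \cite{TSP}. The
argument closest to ours is that of Yagishita and Ito
\cite[Theorem~2.1]{YIdist} for composite problems with a smooth term. They also
compare $x^{k+1}$ with an arbitrary competitor in the subproblem, but they first
prove that $x^{k+1}$ and $x^k$ have the same limit along the subsequence.

Section~\ref{sec:background} derives the few inequalities that we need from the
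definitions. The main theorem is proved in Section~\ref{sec:linesearch} and
applied to the auto-conditioned method in Section~\ref{sec:auto}.
Section~\ref{sec:final} contains closing comments.

Notation: The scalar product and the norm of $\X$ are $\ip{\cdot}{\cdot}$ and
$\|\cdot\|$. The open and closed balls of radius $r$ around $x$ are $B_r(x)$ and
$\overline B_r(x)$. The nonempty set of points of $D$ nearest to $x$ is
$\Pi_D(x)$. Convergence along an infinite index set $K$ is written $\to_K$.

\section{Background Material}\label{sec:background}

Let $g:\X\to\R$ be locally Lipschitz. Its \emph{Fr\'echet subdifferential}
$\partial^F g(x)$ consists of all $w$ with
$g(y)\ge g(x)+\ip{w}{y-x}+o(\|y-x\|)$ as $y\to x$. Its \emph{limiting
subdifferential} $\partial^M g(x)$ consists of all limits of sequences
$w^j\in\partial^F g(x^j)$ with $x^j\to x$. Its \emph{Clarke subdifferential} is
$\partial^C g(x)=\operatorname{conv}\partial^M g(x)$. As in \cite{KKL}, the
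symbol $\partial$ stands for one of $\partial^M$ and $\partial^C$, fixed once
and for all. In both cases, $\partial g(x)$ is nonempty for every $x$, and the
graph of $\partial g$ is closed. These textbook facts, see
\cite[Chapters~8 and~9]{RW} and \cite[Chapter~2]{CLSW}, are the only results
from nonsmooth analysis that we use without proof.

\begin{definition}[{\cite[Definition~10.29]{RW}}]\label{def:upper}
The function $\varphi$ is \emph{upper-$\mathcal{C}^2$} if each point of $\X$
has an open neighborhood $V$ on which $\varphi=\min_{c\in C}\varphi_c$. Here $C$
is a compact space, each $\varphi_c$ is $C^2$ on $V$, and $\varphi_c(x)$,
$\nabla\varphi_c(x)$, $\nabla^2\varphi_c(x)$ are jointly continuous in
$(x,c)\in V\times C$.
\end{definition}

Such functions satisfy a local descent inequality
\cite[Proposition~3.2]{ACPT}. We include a direct proof.

\begin{lemma}\label{lem:descent}
The function $\varphi$ is locally Lipschitz, and for each $\bar x\in\X$ there
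are $r,\kappa>0$ such that
\begin{equation}\label{eq:descent}
  \|w\|\le\kappa\qquad\text{and}\qquad
  \varphi(y)\le\varphi(x)+\ip{w}{y-x}+\kappa\|y-x\|^2
\end{equation}
for all $x,y\in B_{2r}(\bar x)$ and $w\in\partial\varphi(x)$.
\end{lemma}

\begin{proof}
Take $V$ and $C$ from Definition~\ref{def:upper} and $r>0$ with
$\overline B_{2r}(\bar x)\subseteq V$. Let $\kappa>0$ bound
$\|\nabla\varphi_c(x)\|$ and $\|\nabla^2\varphi_c(x)\|$ on the compact set
$\overline B_{2r}(\bar x)\times C$. Then every $\varphi_c$, and hence $\varphi$,
is $\kappa$-Lipschitz on the ball.

Let $w\in\partial^F\varphi(x)$ and pick $c$ with $\varphi_c(x)=\varphi(x)$. From
$\varphi\le\varphi_c$ we get
$w\in\partial^F\varphi_c(x)=\{\nabla\varphi_c(x)\}$. So \eqref{eq:descent}
follows from $\varphi(y)\le\varphi_c(y)$ and Taylor's theorem for $\varphi_c$.
Both inequalities are preserved under limits of $(x,w)$ and under convex
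combinations of $w$. They therefore extend to $\partial^M\varphi$ and
$\partial^C\varphi$.
\end{proof}

We turn to the projection. Let $x\in D$, $w\in\X$, and $\tau>0$. Expanding the
squares in $\|y-x+\tau w\|^2\le\|z-x+\tau w\|^2$ shows that a point $y\in D$
belongs to $\Pi_D(x-\tau w)$ if and only if
\begin{equation}\label{eq:proj}
  \ip{w}{y-x}+\frac1{2\tau}\|y-x\|^2\le\ip{w}{z-x}+\frac1{2\tau}\|z-x\|^2
  \qquad\text{for all }z\in D.
\end{equation}
The choice $z=x$ yields, as in \cite[Proposition~2.1]{OW},
\begin{equation}\label{eq:angle}
  \|y-x\|^2\le-2\tau\ip{w}{y-x}\qquad\text{for all }y\in\Pi_D(x-\tau w).
\end{equation}

The \emph{proximal normal cone} $N_D^P(x)$ is the set of all $v$ such that
$x\in\Pi_D(x+\tau v)$ for some $\tau>0$. The choice $y=x$ in \eqref{eq:proj}
gives the familiar proximal normal inequality \cite[Chapter~1]{CLSW}: we have
$-w\in N_D^P(x)$ if and only if, for some $\tau>0$,
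\begin{equation}\label{eq:normal}
  0\le\ip{w}{z-x}+\frac1{2\tau}\|z-x\|^2\qquad\text{for all }z\in D.
\end{equation}
A point $x\in D$ is \emph{proximal critical} if $-w\in N_D^P(x)$ for some
$w\in\partial\varphi(x)$.

\section{Nonmonotone Linesearch Method}\label{sec:linesearch}

We first check that small stepsizes pass the Armijo test. The computation is the
usual one, cf.\ \cite{OW} and \cite[Proposition~3.1]{KKL}, carried out inside
the ball of Lemma~\ref{lem:descent}.

\begin{proposition}\label{prop:armijo}
For $\bar x\in D$ and $\sigma\in(0,1)$, there are $r,t>0$ such that
\[
  \varphi(y)\le\varphi(x)+\sigma\ip{w}{y-x}
\]
whenever $x\in D\cap B_r(\bar x)$, $w\in\partial\varphi(x)$, $0<\tau\le t$, and
$y\in\Pi_D(x-\tau w)$.
\end{proposition}

\begin{proof}
Take $r,\kappa$ from Lemma~\ref{lem:descent} and put
$t:=\min\{r,1-\sigma\}/(2\kappa)$. By \eqref{eq:angle}, we have
$\ip{w}{y-x}\le0$ and $\|y-x\|\le2\tau\|w\|\le r$. Hence $y\in B_{2r}(\bar x)$,
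and \eqref{eq:descent} and \eqref{eq:angle} give
\[
  \varphi(y)-\varphi(x)\le(1-2\kappa\tau)\ip{w}{y-x}\le\sigma\ip{w}{y-x}.
  \qedhere
\]
\end{proof}

The following method is \cite[Algorithm~3.2]{KKL}, except that the first trial
stepsize need not lie below a fixed $\tau_{\max}$. Every run of the original
method is thus a run of this one.

\begin{algorithm}[Nonmonotone Projected Subgradient Method]\label{alg:ls}
\leavevmode
\begin{algorithmic}[1]
\Require $x^0\in D$, $\tau_{\min}>0$, $\sigma,\beta\in(0,1)$,
  $p_{\min}\in(0,1]$.
\State $\Rv_0:=\varphi(x^0)$.
\For{$k=0,1,2,\dots$}
  \State Pick $w^k\in\partial\varphi(x^k)$. The method may stop here if
    $-w^k\in N_D^P(x^k)$.
  \State Pick $\tau_k\ge\tau_{\min}$ and $y\in\Pi_D(x^k-\tau_kw^k)$.
  \While{$\varphi(y)>\Rv_k+\sigma\ip{w^k}{y-x^k}$}
    \State Replace $\tau_k$ by $\beta\tau_k$ and pick a new
      $y\in\Pi_D(x^k-\tau_kw^k)$.
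  \EndWhile
  \State $x^{k+1}:=y$.
  \State $\Rv_{k+1}:=(1-p_{k+1})\Rv_k+p_{k+1}\varphi(x^{k+1})$ with some
    $p_{k+1}\in[p_{\min},1]$.
\EndFor
\end{algorithmic}
\end{algorithm}

We can now prove the main result. It contains \cite[Theorem~3.5]{KKL}, where
$\tau_k\le\tau_{\max}$ and $\inf\varphi>-\infty$ are assumed in addition.

\begin{theorem}\label{thm:main}
Let $\varphi:\X\to\R$ be upper-$\mathcal{C}^2$ and let $D$ be nonempty and
closed. Then every linesearch in Algorithm~\ref{alg:ls} is finite. Either the
method stops with $-w^k\in N_D^P(x^k)$, or it generates an infinite sequence
$\{x^k\}$, and the following holds for each accumulation point $x^*$.
\begin{enumerate}
\item[(a)] The point $x^*$ is proximal critical: some
  $w^*\in\partial\varphi(x^*)$ satisfies $-w^*\in N_D^P(x^*)$.
\item[(b)] The whole sequence $\{\varphi(x^k)\}$ converges to $\varphi(x^*)$,
  and $\{\Rv_k\}$ is nonincreasing with the same limit.
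\end{enumerate}
\end{theorem}

\begin{proof}
For each completed iteration, put $\eps_k:=\Rv_k-\varphi(x^{k+1})$. The
linesearch test, \eqref{eq:angle}, and the update of $\Rv_k$ give
\begin{equation}\label{eq:gap}
  \eps_k\ge-\sigma\ip{w^k}{x^{k+1}-x^k}\ge0
  \qquad\text{and}\qquad
  \Rv_{k+1}=\Rv_k-p_{k+1}\eps_k .
\end{equation}
Thus $\varphi(x^{k+1})=\Rv_k-\eps_k\le\Rv_{k+1}\le\Rv_k$. In particular, each
iteration starts with $\varphi(x^k)\le\Rv_k$, so its linesearch is finite by
Proposition~\ref{prop:armijo} with $\bar x=x^k$.

Now let $x^k\to_K x^*$, so that $x^*\in D$. The nonincreasing sequence
$\{\Rv_k\}$ has a finite limit, because
$\Rv_k\ge\varphi(x^k)\to_K\varphi(x^*)$. Hence
$\eps_k\le(\Rv_k-\Rv_{k+1})/p_{\min}\to0$. It follows that
$\varphi(x^{k+1})=\Rv_k-\eps_k$ converges to the same limit, which must be
$\varphi(x^*)$. This proves (b).

By Lemma~\ref{lem:descent}, we may shrink $K$ so that $w^k\to_K w^*$, and
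$w^*\in\partial\varphi(x^*)$ since the graph of $\partial\varphi$ is closed.
Apply Proposition~\ref{prop:armijo} with $\bar x=x^*$. For large $k\in K$, only
stepsizes greater than $t$ can be rejected, so the accepted one satisfies
$\tau_k\ge\tau:=\min\{\tau_{\min},\beta t\}$. For these $k$ and all $z\in D$,
\eqref{eq:gap} and \eqref{eq:proj}, with the square on its left-hand side
dropped, yield
\begin{equation}\label{eq:key}
  -\frac{\eps_k}{\sigma}\le\ip{w^k}{x^{k+1}-x^k}
  \le\ip{w^k}{z-x^k}+\frac1{2\tau}\|z-x^k\|^2 .
\end{equation}
Letting $k\to_K\infty$ in the two outer terms, we obtain
\[
  0\le\ip{w^*}{z-x^*}+\frac1{2\tau}\|z-x^*\|^2\qquad\text{for all }z\in D.
\]
By \eqref{eq:normal}, this is (a).
\end{proof}

The treatment of the reference values in part (b) is standard
\cite{ZH,DeMarchi}. That an accumulation point can replace a lower bound on
$\varphi$ was noted in \cite[Proposition~4.7]{OW}. The shortcut lies in
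\eqref{eq:key}, which requires no knowledge of where $x^{k+1}$ is.

\begin{remark}
The statement of \cite[Theorem~3.5]{KKL} mentions $x^0\in\X$, although the
algorithm there asks for a feasible starting point. For $x^0\notin D$, the first
linesearch may be infinite, as with $D=\{1\}\subset\R$, $\varphi(x)=x^2$, and
$x^0=0$. If an infinite sequence is generated nevertheless, then \eqref{eq:gap}
holds for $k\ge1$, and $\varphi(x^k)\le\Rv_k$ for $k\ge2$. The proof of (a) and
(b) then applies unchanged, with $\{\Rv_k\}$ nonincreasing from $k=1$ on.
\end{remark}

Stepsizes without an upper bound were considered in \cite{DT} for a monotone
proximal gradient method. In the present setting, they show that
Theorem~\ref{thm:main} holds even when consecutive iterates stay far apart.

\begin{example}\label{ex:jump}
Let $D=\X=\R$, $\varphi(x)=\min\{(x-1)^2,(x+1)^2\}$, $x^0=2$, $\sigma=1/10$, and
$p_k=1/2$. The stepsizes $\tau_k=2^k+3/4$ produce $x^k=(-1)^k(1+2^{-k})$ with
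$w^k=(-1)^k2^{1-k}$. Each of them is accepted at once. Indeed, $\Rv_0=1$ and
$\varphi\ge0$ imply $\Rv_k\ge2^{-k}$, while $|x^{k+1}-x^k|\le7/2$ implies
\[
  \varphi(x^{k+1})-\sigma w^k(x^{k+1}-x^k)
  \le4^{-k-1}+\tfrac{7}{10}\,2^{-k}<2^{-k}.
\]
Every step has length greater than $2$, and both accumulation points $\pm1$ are
minimizers.
\end{example}

\section{Auto-Conditioned Method}\label{sec:auto}

The second method of \cite{KKL} replaces the linesearch by a running estimate of
the constant in the descent inequality, following \cite{LLX,YIauto}.

\begin{algorithm}[Auto-Conditioned Projected Subgradient Method]\label{alg:ac}
\leavevmode
\begin{algorithmic}[1]
\Require $x^0\in\X$, $\gamma_0>0$, $\alpha>1$.
\For{$k=0,1,2,\dots$}
  \State Pick $w^k\in\partial\varphi(x^k)$. The method may stop here if
    $x^k\in D$ and $-w^k\in N_D^P(x^k)$.
  \State Put $\tau_k:=1/(2\alpha\gamma_k)$ and pick
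    $x^{k+1}\in\Pi_D(x^k-\tau_kw^k)$.
  \State Put $d^k:=x^{k+1}-x^k$, and stop if $d^k=0$.
  \State $\displaystyle\gamma_{k+1}:=\max\Big\{\gamma_k,\
    \frac{\varphi(x^{k+1})-\varphi(x^k)-\ip{w^k}{d^k}}{\|d^k\|^2}\Big\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

We work under \cite[Assumption~4.3]{KKL}, without its lower bound on $\varphi$.

\begin{assumption}\label{as:global}
The function $\varphi$ is upper-$\mathcal{C}^2$, and there is a $\bar\kappa$
such that $\varphi(y)\le\varphi(x)+\ip{w}{y-x}+\bar\kappa\|y-x\|^2$ for all
$x,y\in D$ and $w\in\partial\varphi(x)$.
\end{assumption}

The next result contains \cite[Theorem~4.6]{KKL}. It is known from
\cite{YIauto} that this stepsize rule eventually produces descent. Writing the
descent in Armijo form lets us apply Theorem~\ref{thm:main} directly.

\begin{theorem}\label{thm:auto}
Under Assumption~\ref{as:global}, either Algorithm~\ref{alg:ac} stops with
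$-w^k\in N_D^P(x^k)$, or each accumulation point $x^*$ of $\{x^k\}$ is proximal
critical and satisfies $\varphi(x^k)\to\varphi(x^*)$.
\end{theorem}

\begin{proof}
If $d^k=0$, then $-w^k\in N_D^P(x^k)$ by definition. So let the sequence be
infinite. Since $x^k\in D$ for $k\ge1$, the nondecreasing sequence
$\{\gamma_k\}$ is bounded by $\max\{\gamma_1,\bar\kappa\}$. It therefore has a
limit $\gamma>0$, and $\gamma_{k+1}/\gamma_k\to1$. Fix
$\sigma\in(0,1-1/\alpha)$. For all large $k$, the definition of $\gamma_{k+1}$
and \eqref{eq:angle} give
\[
  \varphi(x^{k+1})-\varphi(x^k)
  \le\ip{w^k}{d^k}+\gamma_{k+1}\|d^k\|^2
  \le\Big(1-\frac{\gamma_{k+1}}{\alpha\gamma_k}\Big)\ip{w^k}{d^k}
  \le\sigma\ip{w^k}{d^k}.
\]
Hence a tail of $\{x^k\}$ is a run of Algorithm~\ref{alg:ls} with $p_k=1$ and
$\tau_{\min}=1/(2\alpha\gamma)$ in which the first trial stepsize is always
accepted. Theorem~\ref{thm:main} applies to this tail.
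\end{proof}

\section{Final Remarks}\label{sec:final}

Both convergence theorems of \cite{KKL} come down to the estimate
\eqref{eq:key}, and this estimate uses very little about the projection. Write
$q(z)$ for the right-hand side of \eqref{eq:proj} and fix $\theta\in(0,1]$.
Suppose that the trial points $y\in D$ in Algorithm~\ref{alg:ls} satisfy only
$q(y)\le\theta\min_{z\in D}q(z)$. Then $q(y)\le\theta q(x)=0$, which is
\eqref{eq:angle}. Moreover, $\ip{w}{y-x}\le\theta q(z)$ for all $z\in D$, so the
inequality between the outer terms of \eqref{eq:key} holds with $\sigma\theta$
in place of $\sigma$. Theorem~\ref{thm:main} therefore remains valid, with the
same proof, for inexact projections that achieve a fixed fraction of the best
model decrease.

\end{document}
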